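\documentclass[12pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Gross Substitutes in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A bandit algorithm is monotone if making an arm more valuable never hurts that arm. Monotonicity has recently been shown to be compatible with optimal adversarial regret. We study the gross substitutes property, under which making an arm more valuable never helps a \emph{competing} arm in any round. For $k\ge3$ arms and $T$ rounds, we prove that the minimax adversarial regret of bandit algorithms with this property is $\tilde\Theta(k^{1/3}T^{2/3})$. The lower bound covers all randomized algorithms, involves no payments, and needs only stochastic rewards with a single change point. It is also robust: under any algorithm with regret $o(T^{3/5})$, the entry of a new arm can raise the probability of playing a set of its rivals by $1/4-o(1)$. With two arms, or with stationary rewards, we achieve the property with square-root regret. Finally, we consider pay-per-click allocation rules that may learn from the clicks of ads with zero bids. For these rules and any fixed positive number of change points, the minimax regret is $\tilde\Theta(k^{3/7}T^{4/7})$.
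\end{abstract}

\section{Introduction}

Online platforms use bandit algorithms to divide user attention among advertisers, sellers and content creators. To these participants the algorithm acts as a demand function, which turns their bids and their performance into traffic. One would expect two things of this demand. A participant who improves her offer should not lose traffic, and her rivals should not gain any. The first property is \textit{monotonicity}. The second is the \textit{gross substitutes} condition of market theory~\cite{ABH}.

Slivkins~\cite{Slivkins} asked whether monotone allocation rules can match the regret of unconstrained ones. The answer is yes, for stochastic clicks~\cite{BKS} and, by recent work, for adversarial clicks~\cite{Optimal}. Monotonicity, however, only controls the incentives of a participant who owns a single arm. The owner of several arms might still gain traffic by weakening one of them. Excluding this for every owner and every round is equivalent to gross substitutes.

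Under full information the stronger property costs nothing, since exponential weights satisfies it. Under bandit feedback, a strong arm also reduces what is learned about the other arms, and this may later favor the worse of them. A simple remedy is to explore on a fixed schedule, at a regret of $\tilde O(k^{1/3}T^{2/3})$. To our knowledge, the only lower bound available so far was the unconstrained $\Omega(\sqrt{kT})$. We close this gap up to logarithmic factors.

\medskip\noindent
\textbf{Contribution:} We work in the pay-per-click model of~\cite{Slivkins}. We call a rule \textit{zero-blind} if it ignores the clicks of an ad whose bid is zero. Every ordinary bandit algorithm, which sees only rewards, is zero-blind. There are three groups of results.
\begin{enumerate}[1)]
\item For $k\ge3$, every zero-blind gross substitutes rule has regret $\Omega(k^{1/3}T^{2/3}/\log T)$, even if the click rates change only once (Theorem~\ref{thm:lower}). Exploring on a fixed schedule is therefore optimal up to logarithms. Any polynomial improvement in $T$ forces a violation of constant size (Theorem~\ref{thm:robust}).
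\item The third arm and the change point are both necessary. We give gross substitutes algorithms with regret $O(\sqrt T)$ for two adversarial arms and $O(\sqrt{kT\log T})$ for $k$ stationary arms (Proposition~\ref{prop:two} and Theorem~\ref{thm:stationary}).
\item Without zero-blindness the lower bound becomes $\tilde\Omega(k^{3/7}T^{4/7})$, so square-root regret remains impossible. We give a rule that attains this rate for any fixed number of change points (Theorem~\ref{thm:monitor}).
\end{enumerate}
The table shows the resulting minimax regret for $k\ge 3$, up to logarithmic factors. The benchmark is always the best fixed arm.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|c|c|c}
 & & \multicolumn{2}{c}{Gross substitutes}\\
Clicks & Unconstrained & zero-blind rules & all rules\\ \hline
Stationary & $\sqrt{kT}$ & $\sqrt{kT}$ & $\sqrt{kT}$\\
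$1$ to $O(1)$ changes & $\sqrt{kT}$ & $k^{1/3}T^{2/3}$ & $k^{3/7}T^{4/7}$\\
Adversarial & $\sqrt{kT}$ & $k^{1/3}T^{2/3}$ & exponent in $[4/7,\,2/3]$
\end{tabular}
\end{center}

The lower bound rests on a comparison with a competitor who never enters. Imagine an extra arm that is slightly better than the incumbents until some round, and poor afterwards. Low regret would force the rule to neglect the incumbents before that round and to return to them soon after it. Gross substitutes would force it to return to them in nearly the same proportions as if the extra arm had been absent. Those proportions therefore cannot depend much on the observations that would have been missed. We apply this argument at logarithmically many time scales to cover the whole past.

\subsection*{Related Work}

Babaioff, Sharma and Slivkins~\cite{BSS} and Devanur and Kakade~\cite{DK} proved $\Omega(T^{2/3})$ lower bounds for deterministic truthful pay-per-click mechanisms. For more than two agents, the characterization in~\cite{BSS} assumes that one bid cannot move an impression between two other agents, a deterministic relative of our condition. These bounds come from the need to compute payments, and they hold for stationary clicks. Babaioff, Kleinberg and Slivkins~\cite{BKS} removed that obstacle by randomization, which reduces truthfulness to monotonicity. The adversarial question of~\cite{Slivkins} is answered in~\cite{Optimal}, where the two-arm case is credited to Omar. Our obstruction is of a different kind, as it disappears for stationary clicks. Incentives concerning selection in each individual future round are studied for strategic forecasters in~\cite{FGTW,KMM}.

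In the theory of stochastic choice, the requirement that a new option should not raise the probability of an old one is called regularity. It holds in every random utility model~\cite{BM}, and its best known violation is the decoy effect~\cite{HPP}. Mat\v{e}jka and McKay~\cite{MM} and Natenzon~\cite{Natenzon} show that certain Bayesian decision makers with limited information violate it. Our lower bound uses only regularity, so it shows that \textit{every} sufficiently good bandit learner violates it.

We use the change-of-measure method of Auer et al.~\cite{ACFS}. We also use the observation, exploited by Garivier and Moulines~\cite{GM}, that low stationary regret leaves most time windows poorly explored. Our rules in Section~\ref{sec:few} build on the nested confidence intervals of the \texttt{NewCB} rule~\cite{BKS}.

\section{Allocation Model}

There are $k$ arms and $T\ge k$ rounds. An \textit{allocation rule} knows $k$ and $T$ and receives bids $b\in[0,1]^k$. A click table $\rho\in\{0,1\}^{T\times k}$ is fixed in advance and hidden. In round $t$ the rule picks an arm $I_t$, possibly at random, and observes $\rho_t(I_t)$. The reward of arm $i$ is $r_t(i)=b_i\rho_t(i)$. We write $\Pr_{b,\rho}$ for probability over the randomness of the rule.

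\begin{definition}[Gross substitutes]
A rule is gross substitutes (\texttt{GS}) if $\Pr_{b,\rho}[I_t=j]$ is nonincreasing in $b_i$, for every table $\rho$, every round $t$ and all arms $i\ne j$.
\end{definition}
Taking complements, a rule is \texttt{GS} if and only if, for every set $S$ of arms, $\Pr_{b,\rho}[I_t\in S]$ is nondecreasing in the bid of each member of $S$. The case $|S|=1$ is monotonicity.

\begin{definition}[Zero-blind rule]
A rule is zero-blind if, whenever $b\neq0$ and $b_i=0$, the probabilities $\Pr_{b,\rho}[I_t=j]$ do not depend on the clicks of arm $i$.
\end{definition}
A rule that never displays zero bidders is zero-blind. So is any ordinary bandit algorithm run on the rewards $r_t(i)$. We call such an algorithm \textit{cross-monotone} if, on reward tables in $[0,1]^{T\times k}$, the probability of $I_t=j$ is nonincreasing in every entry $r_s(i)$ with $i\ne j$. A cross-monotone algorithm is thus a zero-blind \texttt{GS} rule.

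Our lower bounds only use the effect of entry, which we measure as follows.
\begin{definition}[Decoy effect]
\label{def:decoy}
The decoy effect $\delta$ of a rule is the supremum of
\[
 \Pr\nolimits_{b',\rho}[I_t\in S]-\Pr\nolimits_{b,\rho}[I_t\in S]
\]
over all $\rho$ and $t$, all arms $d$, all sets $S\not\ni d$, and all bids $b,b'$ that agree outside $d$ and have $b_d=0$.
\end{definition}
Every \texttt{GS} rule has $\delta=0$.

\medskip\noindent
\textbf{Regret:} An \textit{instance} $\mu\in[0,1]^{T\times k}$ generates independent clicks with means $\mu_t(i)$. A \textit{change point} is a round $t$ with $\mu_t\ne\mu_{t+1}$. The regret on $(b,\mu)$ is
\[
 \max_i\sum_t b_i\mu_t(i)-\E\sum_t b_{I_t}\mu_t(I_t).
\]
Let $R_C$ be its supremum over all bids and all instances with at most $C$ change points. Then $R_0$ is the stochastic regret, $R_\infty$ is the regret against an oblivious adversary, and $R_0\le R_1\le R_\infty$. Every rule has $R_0=\Omega(\sqrt{kT})$~\cite{ACFS}, and unconstrained rules achieve $R_\infty=O(\sqrt{kT})$~\cite{AB}.

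\medskip\noindent
\textbf{Notation:} $\Pr_{b,\mu}$ averages $\Pr_{b,\rho}$ over the clicks generated by $\mu$. The median of three numbers is written $\med$; it is nondecreasing in each argument. Ties go to the smallest index. Two proofs are deferred to the Appendix.

\section{Separated Exploration}

We begin with the upper bound that we will later show to be tight. We use the standard guarantee for exponential weights (see, e.g.,~\cite{ACFS}), which follows from $e^x\le1+x+x^2$ for $x\le1$.

\begin{fact}
\label{fact:hedge}
Let $\eta>0$, and let $g_1,\dots,g_\tau\in\mathbb R^k$ satisfy $\eta g_t(j)\le1$. Let $q_t$ be the distribution with $q_t(j)\propto\exp(\eta\sum_{s<t}g_s(j))$. Then for every arm $i$,
\[
 \sum_t\bigl(g_t(i)-\langle q_t,g_t\rangle\bigr)\le\frac{\ln k}{\eta}+\eta\sum_t\sum_jq_t(j)g_t(j)^2 .
\]
\end{fact}

The next algorithm is a variant of one by Awerbuch and Kleinberg~\cite{AK}, which was used for monotone allocation in~\cite{BSS}. We include the proof to check the stronger property.

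\begin{theorem}
\label{thm:separated}
There is a cross-monotone algorithm with $R_\infty\le3(k\ln k)^{1/3}T^{2/3}$.
\end{theorem}
\begin{proof}
Let $\gamma=(k\ln k/T)^{1/3}$. If $\gamma\ge1$, uniform play suffices. Otherwise, in each round explore a uniformly random arm with probability $\gamma$. Set $g_t(i)=-(k/\gamma)(1-r_t(i))$ if $i$ is explored in round $t$, and $g_t(i)=0$ if not. In the remaining rounds, play from the distribution $q_t$ of Fact~\ref{fact:hedge} and discard the observation.

Given the exploration schedule, the weight of each arm is a nondecreasing function of its own rewards alone. Hence the algorithm is cross-monotone. Since $\E g_t(i)=r_t(i)-1$ and $\E g_t(i)^2\le k/\gamma$, the regret on any table is at most $\gamma T+\ln k/\eta+\eta kT/\gamma$. Take $\eta=\sqrt{\gamma\ln k/(kT)}$.
\qed
\end{proof}

With two arms, \texttt{GS} coincides with monotonicity, and adaptive exploration does no harm. The Appendix verifies this for our definitions.

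\begin{proposition}
\label{prop:two}
For $k=2$ there is a cross-monotone algorithm with $R_\infty\le5\sqrt T$.
\end{proposition}

\section{Lower Bounds}

\subsection{Preliminaries}

Fix a rule with $k\ge3$ arms and decoy effect $\delta$, and write $R=R_1$. Note that $R\ge1/2$. Indeed, under unit bids some arm has probability at most $1/2$ in the first round, and we may give it mean one and all other arms mean zero.

\begin{fact}
\label{fact:kl}
Fix the bids. Suppose that wherever the instances $\mu$ and $\mu'$ differ, $\mu_s(i)=1/2$ and $|\mu'_s(i)-1/2|\le\alpha\le1/4$. Let $N$ be the expected number, under $\mu$, of rounds $s<t$ with $\mu_s(I_s)\ne\mu'_s(I_s)$. Then for every set $S$,
\[
 \bigl|\Pr\nolimits_{b,\mu}[I_t\in S]-\Pr\nolimits_{b,\mu'}[I_t\in S]\bigr|\le\alpha\sqrt{2N}.
\]
\end{fact}
This follows from the chain rule for relative entropy and Pinsker's inequality, because each such round contributes at most $-\frac12\ln(1-4\alpha^2)\le4\alpha^2$ to the relative entropy.

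Split the arms into a set $\cD$ of $\lfloor(k-1)/2\rfloor$ \textit{decoys} and the set $\cJ$ of remaining \textit{incumbents}. Then $|\cD|\ge k/4$ and $|\cJ|\ge\max\{2,k/2\}$. Let $b^0$ equal one on $\cJ$ and zero on $\cD$. For $d\in\cD$, let $b^d$ be $b^0$ with the bid of $d$ raised to one.

Fix $\varepsilon\in(0,1/4]$. For $j\in\cJ$ and $0\le u<T$, let $\nu^{j,u}$ be the instance in which arm $j$ has mean $1/2+\varepsilon$ after round $u$, and all other means are $1/2$. Put
\[
 f_t(j,u)=\Pr\nolimits_{b^0,\nu^{j,u}}[I_t=j].
\]
Low regret makes $f_t(j,0)$ close to one on average. In contrast, the average of $f_t(j,t-1)$ over $j$ is at most $1/2$. We will move $u$ from $0$ to $t-1$ in a few steps and bound the effect of each step.

\subsection{Hiding an Interval behind a Decoy}

Fix $0<\Delta\le\Gamma\le1/4$. For $d\in\cD$ and a round $v<T$, obtain $\nu^{j,u}_{d,v}$ from $\nu^{j,u}$ by giving arm $d$ mean $1/2+\Delta$ up to and including round $v$, and mean $1/2-\Gamma$ afterwards. We need three quantities.
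\begin{itemize}
\item $N_{j,d}(u,v)$ is the expected number of plays of $j$ in rounds $u+1,\dots,v$ under bids $b^d$, on the stationary instance where $d$ has mean $1/2+\Delta$ and all other arms have mean $1/2$.
\item $\sigma_t(j,d,v)$ is the probability of $I_t=d$ under $(b^d,\nu^{j,v}_{d,v})$.
\item $\kappa(j,d,u)$ is zero if the rule is zero-blind. Otherwise it is $\Gamma\sqrt{2P}$, where $P$ is the expected total number of plays of $d$ under $(b^0,\nu^{j,u})$.
\end{itemize}

\begin{lemma}
\label{lem:step}
For $j\in\cJ$, $d\in\cD$ and $0\le u<v<t\le T$,
\[
 f_t(j,u)-f_t(j,v)\le2\delta+\sigma_t(j,d,v)+\varepsilon\sqrt{2N_{j,d}(u,v)}+\kappa(j,d,u)+\kappa(j,d,v).
\]
\end{lemma}
\begin{proof}
Write $\mu'=\nu^{j,u}_{d,v}$ and $\mu=\nu^{j,v}_{d,v}$. The lemma follows by chaining five inequalities:
\begin{align}
 f_t(j,u)&\le\Pr\nolimits_{b^0,\mu'}[I_t=j]+\kappa(j,d,u),\label{c1}\\
 \Pr\nolimits_{b^0,\mu'}[I_t=j]&\le\Pr\nolimits_{b^d,\mu'}[I_t\in\{j,d\}]+\delta,\label{c2}\\
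 \Pr\nolimits_{b^d,\mu'}[I_t\in\{j,d\}]&\le\Pr\nolimits_{b^d,\mu}[I_t\in\{j,d\}]+\varepsilon\sqrt{2N_{j,d}(u,v)},\label{c3}\\
 \Pr\nolimits_{b^d,\mu}[I_t\in\{j,d\}]&\le\Pr\nolimits_{b^0,\mu}[I_t=j]+\delta+\sigma_t(j,d,v),\label{c4}\\
 \Pr\nolimits_{b^0,\mu}[I_t=j]&\le f_t(j,v)+\kappa(j,d,v).\label{c5}
\end{align}
In \eqref{c1} and \eqref{c5}, only the means of the zero bidder $d$ change. This has no effect on a zero-blind rule. For any other rule, apply Fact~\ref{fact:kl} with $\alpha=\Gamma$.

For \eqref{c2}, apply Definition~\ref{def:decoy} to the complement of $\{j,d\}$ and average over the clicks. For \eqref{c4}, do the same with the set $\{j\}$.

For \eqref{c3}, note that $\mu$ and $\mu'$ differ only on arm $j$ in rounds $u+1,\dots,v$, where $\mu$ equals $1/2$. Through round $v$, the instance $\mu$ agrees with the stationary instance defining $N_{j,d}$. So Fact~\ref{fact:kl} applies with $\alpha=\varepsilon$ and $N=N_{j,d}(u,v)$.
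\qed
\end{proof}

The regret bounds each of the three quantities.

\begin{lemma}
\label{lem:budgets}
For all values of the free indices,
\begin{enumerate}[(a)]
\item $\sum_{j\in\cJ}N_{j,d}(0,T)\le R/\Delta$;
\item $\sum_{t>v}\sigma_t(j,d,v)\le(R+\Delta T)/\Gamma$;
\item $|\cD|^{-1}\sum_{d\in\cD}\kappa(j,d,u)\le4\Gamma\sqrt{R/k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In the stationary instance, $d$ is the best arm and each play of an incumbent costs $\Delta$.

(b) The only change point of $\nu^{j,v}_{d,v}$ is $v$. Compare the rule with arm $j$. Through round $v$, no arm has mean reward more than $\Delta$ above that of $j$. After round $v$, arm $j$ is best and $d$ is worse by at least $\Gamma$. Hence $R\ge\Gamma\sum_{t>v}\sigma_t(j,d,v)-\Delta v$.

(c) The instance $\nu^{j,u}$ has at most one change point. Under $b^0$, arm $j$ is optimal in every round and each play of a decoy costs at least $1/2$. The decoys are therefore played at most $2R$ times in total, in expectation. By Jensen's inequality the average is at most $\Gamma\sqrt{4R/|\cD|}$.
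\qed
\end{proof}

\subsection{Cost of Substitutability}

Parts (a) and (b) pull in opposite directions. A large advantage $\Delta$ suppresses exploration, but it also lets the rule stay with the decoy long after round $v$. We therefore use strong decoys to hide the distant past and weak decoys to hide the recent past.

\begin{lemma}
\label{lem:master}
Let $a,m\ge1$ and $h\ge2$ be integers with $ah^m\ge T$. Let $0<\lambda\le\Gamma\le1/4$ and $0<\varepsilon\le1/4$. Then
\begin{equation}
\label{eq:master}
 \frac12\le\frac{R}{\varepsilon T}+2\varepsilon\sqrt{\frac ak}
 +m\left(2\delta+\frac{R/a+\lambda}{\Gamma}+2\varepsilon\sqrt{\frac{hR}{\lambda k}}+\bar\kappa\right),
\end{equation}
where $\bar\kappa=0$ for a zero-blind rule and $\bar\kappa=8\Gamma\sqrt{R/k}$ otherwise.
\end{lemma}
\begin{proof}
For $0\le l\le m$, let $a_l=ah^{m-l}$ and $u_l(t)=a_l\lfloor(t-1)/a_l\rfloor$. Then
\[
 0=u_0(t)\le u_1(t)\le\dots\le u_m(t)\le t-1,\qquad t-1-u_m(t)<a.
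\]
Let $\phi_l$ be the average of $f_t(j,u_l(t))$ over $t\in\{1,\dots,T\}$ and $j\in\cJ$.

Under $(b^0,\nu^{j,0})$, each play of an arm other than $j$ costs at least $\varepsilon$. Thus
\begin{equation}
\label{eq:start}
 \phi_0\ge1-R/(\varepsilon T).
\end{equation}
Next, compare $\nu^{j,u_m(t)}$ with the instance in which all means are $1/2$. In that instance the probabilities of $I_t=j$ sum to at most one over $j\in\cJ$. There are fewer than $a$ rounds strictly between $u_m(t)$ and $t$. Fact~\ref{fact:kl} and Jensen's inequality give
\begin{equation}
\label{eq:end}
 \phi_m\le\frac1{|\cJ|}+\varepsilon\sqrt{\frac{2a}{|\cJ|}}\le\frac12+2\varepsilon\sqrt{\frac ak}.
\end{equation}

It remains to bound $\phi_{l-1}-\phi_l$ by the bracket in \eqref{eq:master}, for $1\le l\le m$. If $a_l\ge T$, this difference is zero. Otherwise set $\Delta=\lambda a_l/T\le\Gamma$. Apply Lemma~\ref{lem:step} with $u=u_{l-1}(t)$ and $v=u_l(t)$, and average over $t$, $j$ and $d$. Rounds with $u=v$ contribute nothing to the difference.

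In the other rounds $v$ is a positive multiple of $a_l$, so it takes at most $T/a_l$ values. By Lemma~\ref{lem:budgets}(b), the terms $\sigma_t$ contribute at most
\[
 \frac1T\cdot\frac T{a_l}\cdot\frac{R+\lambda a_l}{\Gamma}\le\frac{R/a+\lambda}{\Gamma}.
\]
Since $v-u<ha_l$, a round $s$ can lie in $(u,v]$ only if $s\le v<s+ha_l$. This leaves at most $h$ values of $v$, and each arises from at most $a_l$ rounds $t$. By Lemma~\ref{lem:budgets}(a), for every $d$,
\[
 \sum_t\sum_{j\in\cJ}N_{j,d}\bigl(u_{l-1}(t),u_l(t)\bigr)\le ha_l\,\frac R\Delta=\frac{hRT}{\lambda}.
\]
By Jensen's inequality, the square-root terms contribute at most
\[
 \varepsilon\sqrt{\frac{2hR}{\lambda|\cJ|}}\le2\varepsilon\sqrt{\frac{hR}{\lambda k}}.
\]
The two $\kappa$ terms contribute at most $\bar\kappa$, by Lemma~\ref{lem:budgets}(c). Summing over $l$ and using \eqref{eq:start} and \eqref{eq:end} proves the lemma.
\qed
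\end{proof}

\begin{theorem}
\label{thm:lower}
Let $3\le k\le T$, and consider any rule with $\delta=0$, in particular any \texttt{GS} rule.
\begin{enumerate}[(a)]
\item If the rule is zero-blind, then $R_1=\Omega\bigl(k^{1/3}T^{2/3}/\log T\bigr)$.
\item In all cases, $R_1=\Omega\bigl(k^{3/7}T^{4/7}/\log^{8/7}T\bigr)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{proof}
Since $k\le T$, both claims hold if $R>T/32$. Assume $R\le T/32$ and put $m=\lceil\log_2T\rceil$. Choose
\[
 \Gamma=\frac14\ \text{ in case (a)},\qquad
 \Gamma=\min\left\{\frac14,\ \frac{\sqrt{k/R}}{128m}\right\}\ \text{ in case (b)}.
\]
In both cases $m\bar\kappa\le1/16$. Apply Lemma~\ref{lem:master} with
\[
 h=2,\qquad\varepsilon=\frac{8R}{T},\qquad\lambda=\frac{\Gamma}{32m},\qquad a=\left\lceil\frac R\lambda\right\rceil\le\frac{2R}{\lambda}.
\]
Then $R/(\varepsilon T)=1/8$ and $m(R/a+\lambda)/\Gamma\le1/16$. The two terms proportional to $\varepsilon$ must therefore sum to at least $1/4$, which gives
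\[
 \frac14\le4m\varepsilon\sqrt{\frac{2R}{\lambda k}}=\frac{256R}{T}\sqrt{\frac{m^3R}{\Gamma k}},
 \qquad\text{that is,}\qquad
 R^3\ge\frac{\Gamma kT^2}{2^{20}m^3}.
\]
If $\Gamma=1/4$, this is the bound in (a), which also implies the bound in (b). Otherwise, substituting $\Gamma$ gives $R^{7/2}\ge k^{3/2}T^2/(2^{27}m^4)$, which is (b).
\qed
\end{proof}

Theorems~\ref{thm:separated} and~\ref{thm:lower} together give our main conclusion.

\begin{corollary}
For $3\le k\le T$, the minimax adversarial regret is $\tilde\Theta(k^{1/3}T^{2/3})$, both over cross-monotone bandit algorithms and over zero-blind \texttt{GS} rules.
\end{corollary}

Using fewer time scales shows that faster rules are far from \texttt{GS}.

\begin{theorem}
\label{thm:robust}
Fix $k\ge3$ and consider a sequence of rules with $T\to\infty$.
\begin{enumerate}[(a)]
\item If the rules are zero-blind and $R_1=o\bigl(T^{(2m+1)/(3m+2)}\bigr)$ for a fixed integer $m\ge1$, then $\delta\ge1/(4m)-o(1)$.
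\item For arbitrary rules, $R_1=o(T^{6/11})$ implies $\delta\ge1/4-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $T=\omega^{3m+2}$ and $R=\zeta\omega^{2m+1}$, so that $\zeta\to0$. Take
\[
 h=\lceil\omega\rceil,\quad a=\lceil\omega^{2m+2}\rceil,\quad\Gamma=1/4,\quad\lambda=\sqrt\zeta,\quad\varepsilon=\sqrt\zeta\,\omega^{-m-1}.
\]
(b) Write $T=\omega^{11}$ and $R=\zeta\omega^6$, so that again $\zeta\to0$. Take $m=1$ and
\[
 h=\lceil\omega\rceil,\quad a=\lceil\omega^{10}\rceil,\quad\Gamma=\omega^{-3},\quad\lambda=\sqrt\zeta\,\omega^{-3},\quad\varepsilon=\sqrt\zeta\,\omega^{-5}.
\]
In both cases the parameters are admissible for large $T$, and \eqref{eq:master} becomes $1/2\le2m\delta+O(\sqrt\zeta)$.
\qed
\end{proof}

\begin{remark}
The exponents in (a) are $3/5,\,5/8,\,7/11,\dots$, and they tend to $2/3$. Part (b) applies to every rule with $\tilde O(\sqrt T)$ adversarial regret, monotone or not. For $k=3$ the proof applies Definition~\ref{def:decoy} only to single arms, so the decoy helps one particular rival.
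\end{remark}

\section{Learning with Few Change Points}
\label{sec:few}

We now show that Theorem~\ref{thm:lower} needs its change point, and that the exponent $4/7$ is the correct one for $R_1$. Both of our rules stop exploring arms that look bad. To preserve \texttt{GS}, the rounds freed in this way must go to the arm that caused the elimination.

\begin{definition}[Screening]
Let each arm $i$ have an interval $[L_i,U_i]$. The leader is the arm with the largest $L_i$. Arm $i$ is active if $U_i\ge\max_lL_l$. Screening an arm $A$ returns $A$ if it is active, and the leader otherwise.
\end{definition}

\begin{lemma}
\label{lem:screen}
Screening always returns an active arm. If the endpoints of a single arm $i$ are weakly increased, the returned arm either stays the same or becomes $i$.
\end{lemma}
\begin{proof}
The leader is active, which proves the first claim. Suppose $j\ne i$ is returned after the increase. If $A$ is active after the increase, then $A=j$. It was also active before, because $\max_lL_l$ was no larger. If $A$ is inactive after the increase, then $j$ is the leader. In that case $j$ was the leader before, $\max_lL_l$ is unchanged, and $U_A$ was no larger. So $A$ was inactive before as well.
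\qed
\end{proof}

\subsection{Stationary Clicks}

Start with $[L_i,U_i]=[0,1]$. Designate the arms in cyclic order, one per round, and play the result of screening the designated arm. If the designated arm is inactive, discard the observation. Otherwise, suppose this is the $s$-th round designated to arm $i$. Let $\bar r$ be its average reward in these $s$ rounds, let $c_s=\sqrt{\ln T/s}$, and update
\[
 [L_i,U_i]\leftarrow\bigl[\med(L_i,U_i,\bar r-c_s),\ \med(L_i,U_i,\bar r+c_s)\bigr].
\]

\begin{theorem}
\label{thm:stationary}
This deterministic algorithm is cross-monotone, and $R_0\le k+2+8\sqrt{kT\ln T}$.
\end{theorem}
\begin{proof}
Consider a virtual version that updates the designated arm from the reward table even when that arm is inactive. Intervals only shrink. So in both versions an inactive arm stays inactive, and it never becomes the leader. By induction, the two versions make the same choices. In the virtual version, $L_i$ and $U_i$ are nondecreasing functions of the rewards of arm $i$ alone. Cross-monotonicity follows from Lemma~\ref{lem:screen}.

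On a stationary instance, Hoeffding's inequality shows that with probability at least $1-2/T$, all $T$ virtual intervals $[\bar r-c_s,\bar r+c_s]$ contain the corresponding mean reward. Assume this event. After $s\ge1$ complete cycles, every $[L_i,U_i]$ contains the mean reward of arm $i$ and has length at most $2c_s$. Every active arm is then within $4c_s$ of the best. The regret is at most $k+2+4k\sum_{s\le T/k}c_s$, which gives the claim.
\qed
\end{proof}

\subsection{Rules that Monitor Zero Bidders}

A general rule can sample every arm at a low rate, whatever its bid, and restart when it sees a change. The restart times do not depend on the bids, so they cause no violation of \texttt{GS}. Changes too small to be seen in this way are handled by sampling the active arms at a higher rate. For $3\le k\le T$, set
\[
 \theta=(k/T)^{1/7},\qquad\gamma=\frac{\theta^3}{2},\qquad\beta=\frac\theta2,\qquad\eta=\frac1{2\theta^3T},\qquad W=10\,\theta^2T\ln T.
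\]

\noindent
\textbf{Sampling:} Each round is a \textit{monitoring} round with probability $\gamma$, a \textit{test} round with probability $\beta$, and an \textit{exploitation} round otherwise. We also draw a uniform arm $A_t$ and standard Gumbel variables $\xi_t(i)$. All these draws are independent. Define
\[
 \hat m_t(i)=\frac k\gamma\,\rho_t(i)\,\mathbf 1[\text{monitoring},\,A_t=i],\qquad
 \hat f_t(i)=\frac k\beta\,\rho_t(i)\,\mathbf 1[\text{test},\,A_t=i],
\]
whether or not the click is observed.

\medskip\noindent
\textbf{Epochs:} Let $M_i(s)$ and $F_i(s)$ be the sums of $\hat m_t(i)$ and $\hat f_t(i)$ over the first $s$ rounds of the current epoch. A \textit{slope} for arm $i$ at time $s$ is a number $y_i$ with $|M_i(s')-s'y_i|\le W$ for all $1\le s'\le s$. The epoch ends as soon as some arm has no slope, and a new epoch starts in the next round.

\medskip\noindent
\textbf{Allocation:} Suppose round $t$ is preceded by $s\ge1$ rounds of its epoch. Let
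\begin{gather*}
 L_i=\max_{1\le s'\le s}\frac{b_iM_i(s')-5W}{s'},\qquad U_i=\min_{1\le s'\le s}\frac{b_iM_i(s')+5W}{s'},\\
 G_i=b_iF_i(s)+\xi_t(i)/\eta,\qquad V_i=\med(sL_i,\,sU_i,\,G_i).
\end{gather*}
The epoch has not ended, so slopes exist. Any slope $y_i$ satisfies
\begin{equation}
\label{eq:slope}
 \frac{4W}s\le b_iy_i-L_i\le\frac{6W}s,\qquad\frac{4W}s\le U_i-b_iy_i\le\frac{6W}s.
\end{equation}
In particular $L_i\le U_i$. For $s=0$, declare all arms active and set $V_i=G_i=\xi_t(i)/\eta$. The rule plays
\begin{itemize}
\item the arm $A_t$ in a monitoring round;
\item the result of screening $A_t$ in a test round;
\item the arm with the largest $V_i$ in an exploitation round.
\end{itemize}

\begin{lemma}
\label{lem:monitor}
This rule uses only bandit feedback, and it is \texttt{GS}.
\end{lemma}
\begin{proof}
All monitoring clicks are observed, so the epochs and intervals are known. Within an epoch the intervals shrink. Hence an active arm has been active throughout the epoch, and its sum $F_i(s)$ has been observed. An inactive arm has $V_i\le sU_i<s\max_lL_l\le\max_lV_l$, so its sum is not needed.

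Now fix the click table and all random draws. The epochs and the nonnegative sums $M_i,F_i$ do not depend on the bids. Thus $L_i$, $U_i$ and $V_i$ are nondecreasing in $b_i$ and independent of the other bids. Raising $b_i$ therefore either leaves the choice in a round unchanged or changes it to $i$. For test rounds this is Lemma~\ref{lem:screen}, and for the other rounds it is immediate.
\qed
\end{proof}

\begin{theorem}
\label{thm:monitor}
This \texttt{GS} rule satisfies $R_C=O\bigl((C+1)\,k^{3/7}T^{4/7}\log^2T\bigr)$ for every $C$. Consequently, for fixed $C\ge1$ and $3\le k\le T$, the minimax value of $R_C$ over all \texttt{GS} rules is $\tilde\Theta(k^{3/7}T^{4/7})$.
\end{theorem}

The regret bound is proved in the Appendix, and the matching lower bound is Theorem~\ref{thm:lower}(b).

\section{Conclusion}

We determined the regret of gross substitutes bandit algorithms up to logarithmic factors. With three arms and one change point, the property raises the minimax regret from $\sqrt{kT}$ to $k^{1/3}T^{2/3}$, although monotonicity alone does not raise it. Allocation rules that monitor zero bidders achieve the intermediate rate $k^{3/7}T^{4/7}$ when the number of changes is bounded, and this rate is also tight.

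Besides the logarithmic gaps, two questions remain. For rules that are not zero-blind and face fully adversarial clicks, we only know that the exponent lies between $4/7$ and $2/3$. Also, our condition constrains every round separately. We do not know the cost of the weaker condition that constrains only the total number of clicks of each arm.

\newpage
\appendix
\begin{center}
{\bf\Large APPENDIX}
\end{center}

\section{Two Arms}

\noindent\textbf{Proposition~\ref{prop:two}.} \textit{For $k=2$ there is a cross-monotone algorithm with $R_\infty\le5\sqrt T$.}

\medskip
Like the coupling argument of Omar described in~\cite{Optimal}, the proof uses the fact that the state is one-dimensional. To make the update Lipschitz we replace a step in the feedback by a linear ramp, a device used for price updates in~\cite{Nakhe}.

\begin{proof}
Let $\eta=1/(4\sqrt T)$ and $\gamma=2\eta$. Define $w(p,z)=2\max\{p-z,0\}/p^2$. For $z$ uniform on $[0,1]$, it has mean $1$ and second moment $4/(3p)$.

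With $q_t$ as in Fact~\ref{fact:hedge}, put $p_t=\gamma+(1-2\gamma)q_t(1)$. Draw $z_t$ uniformly from $[0,1]$, and play arm $1$ if $z_t<p_t$ and arm $2$ otherwise. Set
\[
 g_t(1)=-(1-r_t(1))\,w(p_t,z_t),\qquad g_t(2)=-(1-r_t(2))\,w(1-p_t,1-z_t).
\]
The factor $w$ vanishes for the unplayed arm, so bandit feedback suffices.

Given the past, $g_t(i)$ has mean $r_t(i)-1$. Since $q_t(1)\le2p_t$ and $q_t(2)\le2(1-p_t)$, we have $\E\sum_jq_t(j)g_t(j)^2\le16/3$. Also $|p_t-q_t(1)|\le\gamma$. By Fact~\ref{fact:hedge}, the regret is at most $\ln2/\eta+16\eta T/3+\gamma T\le5\sqrt T$.

For cross-monotonicity, fix all the $z_t$ and let $X_t=\sum_{s<t}(g_s(1)-g_s(2))$. Then $p_t$ is a function of $X_t$ with
\[
 0\le\frac{dp_t}{dX_t}\le\eta\min\{p_t,1-p_t\}.
\]
Moreover, $|\partial w/\partial p|=|4z-2p|/p^3\le2/p^2$ for $z<p$, and at most one of the two ramps is nonzero at a time. So the map $X_t\mapsto X_{t+1}$ is continuous and piecewise smooth, with derivative at least $1-2\eta/\gamma=0$. It is also nondecreasing in $r_t(1)$ and nonincreasing in $r_t(2)$. By induction, every $p_t$ is nondecreasing in the rewards of arm $1$ and nonincreasing in those of arm $2$.
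\qed
\end{proof}

\section{Regret of the Monitoring Rule}

\noindent\textbf{Theorem~\ref{thm:monitor} (upper bound).} \textit{The monitoring rule satisfies $R_C=O\bigl((C+1)\,\theta^3T\log^2T\bigr)$, where $\theta^3T=k^{3/7}T^{4/7}$.}

\begin{proof}
Fix the bids and an instance $\mu$ with at most $C$ change points. Write $\pi_t(i)=b_i\mu_t(i)$, and let $i^*$ be the best fixed arm. By the past we mean all clicks and random draws of earlier rounds, observed or not.

\medskip\noindent\textit{The good event.} Let $\mathcal E$ be the event that both of the following hold:
\begin{itemize}
\item for every arm $i$ and every interval of rounds, the sums of $\hat m_t(i)$ and of $\hat f_t(i)$ are within $W$ of the sum of $\mu_t(i)$;
\item $|\xi_t(i)|\le5\ln T$ for all $t$ and $i$, which implies $|\xi_t(i)|/\eta\le W$.
\end{itemize}
The summands are independent across rounds and have mean $\mu_t(i)$. Their values and their second moments are at most $k/\gamma=2\theta^4T$. Put $\Lambda=10\ln T\ge6$. By Bernstein's inequality, each sum deviates by more than $W$ with probability at most
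\[
 2\exp\left(-\frac{\Lambda^2}{4+4\Lambda/3}\right)\le2e^{-\Lambda/2}=2T^{-5}.
\]
Each Gumbel condition also fails with probability at most $2T^{-5}$. There are at most $3T^3$ conditions, so $\Pr[\mathcal E^c]\le6/T^2\le2/T$.

On $\mathcal E$, the true click rates are slopes as long as they have not changed within the current epoch. So there are at most $C+1$ epochs on $\mathcal E$, and the expected number of epochs is at most $C+3$.

\medskip\noindent\textit{A virtual learner.} Let $H_t$ be the arm with the largest $G_i$ in round $t$. By the Gumbel-max identity, given the past, $H_t=i$ with probability proportional to $\exp(\eta b_iF_i(s))$. The gains $b_i\hat f_t(i)$ have conditional mean $\pi_t(i)$ and conditional second moment at most $k/\beta$. They also satisfy $\eta b_i\hat f_t(i)\le\eta k/\beta=\theta^3\le1$. Apply Fact~\ref{fact:hedge} to each realized epoch, sum, and take expectations. This gives
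\begin{equation}
\label{eq:virtual}
 \E\sum_t\bigl(\pi_t(i^*)-\pi_t(H_t)\bigr)\le\frac{(C+3)\ln k}{\eta}+\frac{\eta kT}{\beta}=O\bigl((C+1)\,\theta^3T\log k\bigr).
\end{equation}
It remains to bound $\E\sum_t(\pi_t(H_t)-\pi_t(I_t))$.

\medskip\noindent\textit{Monitoring and exploitation rounds.} Monitoring rounds contribute at most $\gamma T\le\theta^3T$. On $\mathcal E$, for $s\ge1$ and any slope $y_i$,
\[
 |G_i-sb_iy_i|\le|F_i(s)-M_i(s)|+|M_i(s)-sy_i|+|\xi_t(i)|/\eta\le4W.
\]
By \eqref{eq:slope}, $V_i=G_i$ for every arm. Thus $I_t=H_t$ in all exploitation rounds on $\mathcal E$, and these rounds contribute at most $T\Pr[\mathcal E^c]\le2$.

\medskip\noindent\textit{Test rounds.} Let
\[
 D_t=\max_i\pi_t(i)-\min_{i\text{ active}}\pi_t(i)\in[0,1].
\]
This quantity is determined by the past, and screening returns an active arm. So test rounds contribute at most $\beta\,\E\sum_tD_t$.

Assume $\mathcal E$. In the first and last round of each epoch we use $D_t\le1$. Now consider an epoch of length $\tau\ge3$. Choose slopes $y_i$ at time $\tau-1$. They are also slopes at all earlier times of the epoch. If round $t$ is preceded by $s\ge1$ rounds of the epoch, then \eqref{eq:slope} shows that every active arm $i$ has $b_iy_i\ge\max_lb_ly_l-12W/s$. Hence
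\[
 D_t\le\frac{12W}{s}+2\max_i|\mu_t(i)-y_i|.
\]
For every $s\le\tau-1$, the sum of $\mu_t(i)-y_i$ over the first $s$ rounds of the epoch is at most $2W$ in absolute value. Split the first $\tau-1$ rounds into maximal stretches on which $\mu_t$ is constant. On a stretch of length $n$ we get $n|\mu_t(i)-y_i|\le4W$ for every $i$. So each stretch contributes at most $4W$ to $\sum_t\max_i|\mu_t(i)-y_i|$.

Over all epochs there are at most $2C+1$ stretches. Therefore, on $\mathcal E$,
\[
 \sum_tD_t\le(C+1)\bigl(2+12W(1+\ln T)\bigr)+8W(2C+1).
\]
Since $\beta W=5\theta^3T\ln T$ and $\Pr[\mathcal E^c]\le2/T$, test rounds contribute $O((C+1)\,\theta^3T\log^2T)$. Adding the three contributions to \eqref{eq:virtual} completes the proof.
\qed
\end{proof}

\end{document}
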